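# Learning Decision Trees of Any Depth with Local Queries under Smooth Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees can be learned in polynomial time from membership queries, but the classical algorithms query points that bear no resemblance to the data. Awasthi, Feldman and Kanade (COLT 2013) restricted queries to Hamming distance $O(\log n)$ from random examples. They asked whether polynomial-size trees of unrestricted depth remain learnable under every locally smooth distribution. We prove that they do. The algorithm learns any sum of polynomially many conjunctions, with coefficients in any abelian group, and its hypothesis is accurate under all distributions of the same smoothness at once. A second algorithm learns every function that has both a small DNF and a small CNF. We also show that bounded smoothness is the limit of such results. If the smoothness constant tends to infinity, however slowly, a polynomial-time learner with queries of radius $n^{0.99}$ would learn $k$-juntas from random examples with an exponent independent of $k$.

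## 1 Introduction

Decision trees are a basic test case for the power of queries in learning. From random examples, the best known general algorithm for trees with $t$ leaves on $n$ variables takes time $n^{O(\log t)}$ (Ehrenfeucht & Haussler, 1989). With membership queries, polynomial time suffices under every distribution (Bshouty, 1995).

Those queries can lie far from any natural example, and human labellers answer such queries poorly (Baum & Lang, 1992). The *local* query model of Awasthi et al. (2013) therefore lets the learner change only a few bits of an example it has already seen. They paired it with *locally smooth* distributions, under which flipping one bit changes the probability of a point by at most a constant factor $\alpha$.

This family is much larger than the product distributions. It contains Ising models with bounded total interaction and field at each site, whether or not their dynamics mix. It also contains every distribution perturbed by independent bit flips of constant rate, and all mixtures of these. Awasthi et al. left the following question open: can $t$-leaf decision trees, with no restriction on depth, be learned efficiently with local queries under all locally smooth distributions?

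### 1.1 Related Work

With unrestricted queries, decision trees are learnable under the uniform distribution by Fourier methods (Kushilevitz & Mansour, 1993). Under arbitrary distributions, queries suffice for functions with a small DNF and a small CNF (Bshouty, 1995), for sparse polynomials (Schapire & Sellie, 1996), and for sums of conjunctions over a field (Beimel et al., 2000). None of these algorithms is local.

Without queries, polynomial-time algorithms are known from uniform random walks (Bshouty et al., 2005) and under randomly perturbed product distributions (Kalai et al., 2009). Both rely on a product structure.

The closest work is that of Awasthi et al. (2013). Using logarithmically local queries, they learn sparse real polynomials over $\{0,1\}^n$ under locally smooth distributions. This covers trees of logarithmic depth. It does not cover deep trees, since one leaf with many negated variables expands into exponentially many monomials. For deep trees they give a separate Fourier algorithm, which needs a product distribution.

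On the negative side, Bary-Weisberg et al. (2020) study arbitrary distributions. They show that queries of constant radius do not help to learn decision trees, and that an efficient learner with radius $\log^{0.99}n$ would improve the best known running time without queries.

### 1.2 Our Work

We expand the target around **one random example**, called the anchor. The coefficients of low order in this expansion are determined by **sparse perturbations** of the anchor. To evaluate the expansion at a test point, only the subcube spanned by the two points matters, and this subcube usually avoids every deep leaf. A truncated expansion is then **exactly correct** at the test point, even though deep leaves affect many of its coefficients.

Several ingredients come from earlier work. The level-by-level search for non-zero coefficients is that of Awasthi et al. (2013). Removing long terms by a random projection appears in Bshouty & Mansour (2002). Our second algorithm uses the hypothesis of Bshouty's (1995) monotone theory. Our reductions start from the repetition encoding of Bary-Weisberg et al. (2020), to which we add a hidden choice of the copies that the target reads.

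### 1.3 Plan of the Paper & Contributions

**Section 2** defines the model. **Section 3** introduces the expansion and explains why truncating the tree is not enough. **Section 4** presents the main algorithm. **Section 5** treats small DNF and CNF, and shows what happens when smoothness is relaxed.

**Main Contribution:** We answer the question of Awasthi et al. positively. For every constant $\alpha$, trees with $t$ leaves are learnable to error $\varepsilon$ under every $\alpha$-smooth distribution in time $\mathrm{poly}(n,t,1/\varepsilon)$, with queries of radius $O(\log(t/\varepsilon))$.

## 2 Problem Formulation

For $x\in\{0,1\}^n$ and $S\subseteq[n]$, let $x^S$ be $x$ with the bits in $S$ flipped. A distribution $D$ is **$\alpha$-smooth** if

$$D(x)\le\alpha\,D(x^{\{i\}})\qquad\text{for all }x\text{ and }i.$$

We write $\gamma=1/(1+\alpha)\le 1/2$.

An **$r$-local learner** draws labelled examples $(x,f(x))$ with $x\sim D$. It may also ask for $f(y)$ at any point $y$ within Hamming distance $r$ of an example already drawn. It knows $\alpha$ and the size bound $t$, but not $D$. Given $\varepsilon,\delta\in(0,1/2]$, it must output with probability $1-\delta$ an efficiently evaluable hypothesis $h$ with $\Pr_D[h\ne f]\le\varepsilon$. The hypothesis need not be a tree.

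A **term** $T$ is a conjunction of literals on distinct variables, viewed as a function with values in $\{0,1\}$. Its set of variables is $\mathrm{var}(T)$ and its length is $|T|$. Our targets are **sums of $t$ terms**,

$$f=\sum_{j=1}^{t}a_jT_j,\tag{1}$$

with coefficients in an abelian group. Group operations and equality tests have unit cost.

A tree with $t$ leaves has this form, with one term per leaf. So do regression forests, XORs of trees, disjoint DNFs, and sparse polynomials over any field.

A distribution is **$\gamma$-spread** if every term $T$ has probability at most $(1-\gamma)^{|T|}$ under it. Every $\alpha$-smooth distribution is $\gamma$-spread (Prop. E.1).

## 3 Decision Trees & Finite Differences

### 3.1 On the Product Form of a Leaf

Define the finite differences

$$\Delta_Sf(x)=\sum_{V\subseteq S}(-1)^{|S\setminus V|}f(x^V).$$

Computing one takes $2^{|S|}$ queries within distance $|S|$ of $x$. If $x\triangle y$ is the set of coordinates where $x$ and $y$ differ, Möbius inversion gives

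$$f(y)=\sum_{S\subseteq x\triangle y}\Delta_Sf(x).\tag{2}$$

Let $V_T(x)$ be the set of variables whose literal in $T$ is violated by $x$. Because a term is a product of one-variable factors, it contributes to $\Delta_Sf(x)$ only when

$$V_T(x)\subseteq S\subseteq\mathrm{var}(T)\qquad\text{(Prop. B.1)}.\tag{3}$$

### 3.2 The Truncation Challenge of Deep Trees

Cutting a tree at depth $d$ changes it with probability at most $t(1-\gamma)^d$. It is tempting to run an algorithm for depth $d$ and treat this change as noise. However, such an algorithm must detect events of probability about $\gamma^d$, which lies below this noise level. Its queries can reach leaves deeper than $d$, and increasing $d$ reproduces the same problem at a larger depth.

We therefore keep the deep leaves and allow the queries to see them. We show separately that they rarely affect predictions and that they increase the cost of the search only polynomially.

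## 4 Learning Trees under Smoothness

*This section outlines the argument. Formal statements and complete proofs are in Appendix B.*

### 4.1 Anchor-Induced Low Degree

Draw an anchor $x_0\sim D$. By (2) and (3), a term $T$ enters the expansion at $y$ only if $y$ satisfies every literal of $T$ that $x_0$ violates. For a random anchor and a test point from a spread distribution, this has probability at most $(1-\gamma^2)^{|T|}$.

We can therefore choose $L=O(\gamma^{-2}\log(t/\varepsilon))$ so that, at all but an $\varepsilon$ fraction of test points, no term longer than $L$ enters the expansion (Prop. B.2). At those points only subsets of short terms contribute, and there are at most $t2^L$ such subsets.

### 4.2 Locating the Non-Zero Coefficients

Let $p(S)=\Pr_{x\sim D}[\Delta_Sf(x)\ne0]$. There are two cases for a subset $S$ of a short term.

**Rare coefficients:** If $p(S)$ is much smaller than $1/(t2^L)$, the coefficient almost certainly vanishes at the anchor, so it need not be found.

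**Frequent coefficients:** Otherwise, smoothness gives $p(R)\ge\gamma^Lp(S)$ for every $R\subseteq S$. The set $S$ can then be grown one variable at a time, using other examples as witnesses (Prop. B.3).

The search also finds subsets of longer terms, up to a second length $L'=O_\alpha(L)$ (Prop. B.4). These sets cost time, but their coefficients are computed exactly, so they introduce no error. In particular, $L$ does not have to be increased to $L'$.

### 4.3 Closure

Combining these steps gives the main result (Prop. B.5). Sums of $t$ terms are learnable under every $\alpha$-smooth distribution with the following guarantees.

**Locality:** The radius is $O(\alpha^2\log(t/\varepsilon))$.

**Cost:** The time is $\mathrm{poly}(n)\,(t/\varepsilon)^{O(\alpha^2\log2\alpha)}\log(1/\delta)$. The number of examples does not depend on $n$.

**Accuracy:** The hypothesis has error at most $\varepsilon$ under every $\gamma$-spread distribution simultaneously. This includes distributions that are almost disjoint from $D$.

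For Boolean trees, the algorithm also tolerates persistent random label noise once $n$ exceeds a logarithmic threshold (Cor. B.6).

## 5 Extensions & Limits

### 5.1 Functions with Small DNF & CNF

Suppose that $f$ and $\neg f$ are each an OR of $t$ terms. The terms may overlap, so this representation is not of the form (1). Such functions are nevertheless learnable with radius $O(\alpha\log(t/\varepsilon))$ in time $\mathrm{poly}(n)(t/\varepsilon)^{O(\alpha\log2\alpha)}\log(1/\delta)$ (Prop. C.1).

This gives a second proof for Boolean trees, with a better dependence on $\alpha$. Its accuracy guarantee is for the training distribution only.

### 5.2 Impact of the Smoothness Constant $\alpha$

A $k$-junta is a Boolean function of $k$ unknown variables. The best known algorithms for learning juntas from uniform examples take time $n^{\Theta(k)}$ (Mossel et al., 2004; Valiant, 2015), and no exponent independent of $k$ is believed possible. Fix $\beta\in(0,1)$ and allow queries of radius $n^{1-\beta}$.

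**Unbounded $\alpha$:** If trees are learnable in polynomial time for some $\alpha(n)\to\infty$, then juntas are learnable with an exponent independent of $k$ (Prop. D.1). Assuming this is impossible, no polynomial time bound can hold for a smoothness constant tending to infinity.

**Arbitrary distributions:** If trees are learnable in polynomial time with such queries under all distributions, then they are learnable in polynomial time without queries (Prop. D.2). This extends the result of Bary-Weisberg et al. for trees from constant radius to radius $n^{1-\beta}$.

## 6 Conclusion

Logarithmically local queries suffice to learn decision trees of any depth under all locally smooth distributions. The labels in a small ball around one example determine the target almost everywhere, and the other examples show which of those labels to request. Conditional on the hardness of juntas, the bound on smoothness cannot be removed.

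We have not determined the optimal dependence of the exponent on $\alpha$. Awasthi et al. also asked whether general DNF formulas are learnable in polynomial time with logarithmic radius. Our results do not settle that question.

## Appendix Guide

**Appendix A** collects the notation. **Appendix B** proves the main result. **Appendix C** treats small DNF and CNF. **Appendix D** contains the two reductions. **Appendix E** proves the elementary facts used throughout. Appendices B, C and D can be read independently.

## A Notations

| Symbol | Meaning |
|---|---|
| $x^S$ | $x$ with the bits in $S$ flipped |
| $x\triangle y$ | Coordinates where $x$ and $y$ differ |
| $\mathrm{var}(T)$ | Variables of the term $T$ |
| $V_T(x)$ | Variables whose literal in $T$ is violated by $x$ |
| $\Delta_Sf(x)$ | Finite difference of $f$ at $x$ in the directions $S$ |
| $p(S)$ | $\Pr_{x\sim D}[\Delta_Sf(x)\ne0]$ |
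| $\gamma$ | $1/(1+\alpha)$ |

## B Analysis of Sums of Terms

Fix a representation (1) of $f$ and an $\alpha$-smooth distribution $D$.

**Proposition B.1 (Differences of a Term).** *If $\Delta_Sf(x)\ne0$, then some term $T$ of (1) satisfies $V_T(x)\subseteq S\subseteq\mathrm{var}(T)$.*

*Proof.* Let $u\in\{0,1\}^n$ be the indicator vector of a set $U$. Then

$$T(x^U)=\prod_{i\in V_T(x)}u_i\prod_{i\in\mathrm{var}(T)\setminus V_T(x)}(1-u_i).$$

By Möbius inversion, $\Delta_ST(x)$ is the coefficient of $\prod_{i\in S}u_i$ in this polynomial. It vanishes unless (3) holds. The claim follows from $\Delta_Sf(x)=\sum_j\Delta_ST_j(x)\,a_j$. ∎

### B.1 The Algorithm

Define, in this order,

$$L=\lceil\gamma^{-2}\ln(50t/\varepsilon)\rceil,\qquad Q=50\,t\,2^L,\qquad m=\lceil Q\gamma^{-L}\ln Q\rceil,$$

$$L'=\lceil2\gamma^{-1}\ln(mQ)\rceil,\qquad\Lambda=1+t\,(eL'/L)^L.$$

Note that $L'\ge4L\ln2>L$. One run of the algorithm has three steps.

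1. Draw independent examples $x_0,x_1,\dots,x_m\sim D$.
2. Put $\mathcal F_0=\{\emptyset\}$. For $j=1,\dots,L$, consider all sets $S=R\cup\{i\}$ with $R\in\mathcal F_{j-1}$ and $i\notin R$. Place $S$ in $\mathcal F_j$ if $\Delta_Sf(x_s)\ne0$ for some $1\le s\le m$. Let $\mathcal F=\bigcup_j\mathcal F_j$. As soon as more than $\Lambda$ sets have been found, stop and output the zero function.
3. Compute $\Delta_Sf(x_0)$ for every $S\in\mathcal F$, and output
$$h(y)=\sum_{S\in\mathcal F,\ S\subseteq x_0\triangle y}\Delta_Sf(x_0).\tag{4}$$

All queries are $L$-local. Call a term of (1) *short* if its length is at most $L$, and *long* otherwise. Let $\mathcal S$ be the family of all subsets of $\mathrm{var}(T)$ over the short terms $T$. It is closed under taking subsets, and $|\mathcal S|\le t2^L=Q/50$.

### B.2 Accuracy Analysis

Define the exceptional set of the anchor by

$$\mathcal E(x_0)=\{y:\ V_T(x_0)\subseteq x_0\triangle y\text{ for some long term }T\}.$$

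**Proposition B.2 (Small Exceptional Set).** *With probability at least $1-1/50$ over $x_0$, every $\gamma$-spread distribution $D'$ satisfies $D'(\mathcal E(x_0))\le\varepsilon$.*

*Proof.* The condition $V_T(x_0)\subseteq x_0\triangle y$ fixes $|V_T(x_0)|$ bits of $y$. Hence every $\gamma$-spread $D'$ satisfies

$$D'(\mathcal E(x_0))\le\sum_{T\text{ long}}(1-\gamma)^{|V_T(x_0)|}.$$

The right side does not depend on $D'$. By Prop. E.1(b) with $\theta=\gamma$, its expectation is at most $t(1-\gamma^2)^L\le\varepsilon/50$. Apply Markov's inequality. ∎

In the next two propositions, $\mathcal F$ denotes the result of step 2 without the stopping rule.

**Proposition B.3 (Completeness of the Search).** *With probability at least $1-2/50$, every $S\in\mathcal S$ with $\Delta_Sf(x_0)\ne0$ belongs to $\mathcal F$.*

*Proof.* **Rare sets.** By a union bound, except with probability $|\mathcal S|/Q\le1/50$, every $S\in\mathcal S$ with $p(S)<1/Q$ has $\Delta_Sf(x_0)=0$.

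**Frequent sets.** For $i\notin R$ we have

$$\Delta_{R\cup\{i\}}f(x)=\Delta_Rf(x^{\{i\}})-\Delta_Rf(x).$$

If the left side is non-zero, so is one of the two differences on the right. Prop. E.1(a) therefore gives

$$p(R\cup\{i\})\le(1+\alpha)\,p(R)=p(R)/\gamma.$$

Consequently, if $S\in\mathcal S$ and $p(S)\ge1/Q$, then every $R\subseteq S$ lies in $\mathcal S$ and has $p(R)\ge\gamma^L/Q$.

For each such $R$, the probability that $\Delta_Rf$ vanishes at all of $x_1,\dots,x_m$ is at most $\exp(-m\gamma^L/Q)\le1/Q$. So, except with probability $1/50$, all of these sets have a witness in the sample. Adding the elements of $S$ one at a time then shows that $S\in\mathcal F$. ∎

### B.3 Complexity Analysis

**Proposition B.4 (Size of the Search).** *With probability at least $1-2/50$, no point within distance $L$ of any of $x_0,\dots,x_m$ satisfies a term of (1) longer than $L'$. In that case $|\mathcal F|\le\Lambda$.*

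*Proof.* The distance from $x$ to the set of points satisfying $T$ is $|V_T(x)|$. If $|T|>L'$, Markov's inequality and Prop. E.1(b) with $\theta=1/2$ give

$$\Pr\big[|V_T(x)|\le L\big]\le2^L(1-\gamma/2)^{L'}\le\frac{2^L}{mQ}.$$

A union bound over $t$ terms and $m+1\le2m$ examples proves the first claim.

Let $S\in\mathcal F$ be non-empty. By Prop. B.1, there are an example $x_s$ and a term $T$ with $V_T(x_s)\subseteq S\subseteq\mathrm{var}(T)$. Since $|S|\le L$, the first claim gives $|T|\le L'$. A set of at most $L'$ variables has at most $(eL'/L)^L$ subsets of size at most $L$. Summing over the terms and counting the empty set gives $|\mathcal F|\le\Lambda$. ∎

### B.4 Closure

**Proposition B.5 (Closure – Local Learning of Sums of Terms).** *There is an $O(\alpha^2\log(t/\varepsilon))$-local learner with the following property. For every sum $f$ of $t$ terms and every $\alpha$-smooth $D$, with probability at least $1-\delta$ it outputs $h$ such that*

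$$\Pr_{y\sim D'}[h(y)\ne f(y)]\le\varepsilon\qquad\text{for every }\gamma\text{-spread distribution }D'.$$

*In particular this holds for $D'=D$. Put $K=(t/\varepsilon)^{O(\alpha^2\log2\alpha)}\log(1/\delta)$. The learner uses at most $K$ examples, $nK$ queries and $\mathrm{poly}(n)K$ time.*

*Proof.* **Accuracy.** Call a run *good* if the conclusions of Props. B.2, B.3 and B.4 all hold. A run is good with probability at least $0.9$, and a good run does not stop early.

Consider a good run and a point $y\notin\mathcal E(x_0)$. Suppose that $S\subseteq x_0\triangle y$ and $\Delta_Sf(x_0)\ne0$. Prop. B.1 gives a term $T$ with $V_T(x_0)\subseteq S\subseteq\mathrm{var}(T)$. Then $V_T(x_0)\subseteq x_0\triangle y$, so $T$ is short. Thus $S\in\mathcal S$, and Prop. B.3 gives $S\in\mathcal F$.

The sum (4) therefore contains every non-zero summand of (2) at $x=x_0$, which means $h(y)=f(y)$. By Prop. B.2, the error of $h$ is at most $\varepsilon$ under every $\gamma$-spread distribution.

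**Cost.** Since $50t\le e^L$ and $\gamma\le1/2$, we have $Q,m\le\gamma^{-O(L)}$. It follows that $L'/L=O(\gamma^{-1}\ln(1/\gamma))$, and so $\Lambda\le\gamma^{-O(L)}$.

A run tests at most $n\Lambda$ sets at $m$ examples and evaluates at most $\Lambda$ differences at the anchor. Each difference takes at most $2^L$ queries. Finally, $\gamma^{-O(L)}=(t/\varepsilon)^{O(\alpha^2\log2\alpha)}$.

**Confidence.** Use accuracy $\varepsilon/4$ in each run and apply Prop. E.2. ∎

**Corollary B.6 (Persistent Label Noise).** *Let $f$ be a Boolean decision tree with $t$ leaves. Suppose that the label of each point of the cube is flipped independently with probability $\eta<1/2$, once and for all. There is a constant $C=C(\alpha,\eta)$ such that, if $n\ge C\log(t/(\varepsilon\delta))$, the accuracy guarantee of Prop. B.5 can be achieved from the noisy labels with probability $1-2\delta$. The radius grows by one and the cost by a factor $O(n)$.*

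*Proof.* Include all $t$ leaves in (1), with integer coefficients $0$ and $1$. Whenever the learner needs $f(z)$, use the majority of the noisy labels of the $n$ neighbours of $z$.

Compare this with the noiseless learner on the same examples. The points it uses do not depend on the noise. In a good run, each of them lies in a leaf of depth at most $L'$, by Prop. B.4. For large $C$ we have $L'\le n/4$, so at least $3n/4$ of its neighbours have the same true label.

Count a noisy vote as $+1$ if it equals $f(z)$ and as $-1$ otherwise. The votes are independent, and their sum has mean at least $(1-2\eta)n/2$. By Hoeffding's inequality, the majority fails with probability at most $\exp(-(1-2\eta)^2n/8)$.

For large $C$, the union bound over all $O(nK)$ points is at most $\delta$. Outside that event, every good run is reproduced exactly. Prop. E.2 places no condition on the other runs. ∎

## C Extension to Small DNF & CNF

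For a Boolean function $f$, let $\mathrm{Sens}(y)=\{i:f(y^{\{i\}})\ne f(y)\}$. This set is computed with $n$ queries of radius one.

**Proposition C.1 (Local Learning with Two Covers).** *Suppose that $f$ and $\neg f$ are each an OR of at most $t$ terms. Then $f$ is learnable under every $\alpha$-smooth distribution with radius $O(\alpha\log(t/\varepsilon))$, in time $\mathrm{poly}(n)(t/\varepsilon)^{O(\alpha\log2\alpha)}\log(1/\delta)$.*

*Proof.* In this proof the parameters are

$$L=\lceil\gamma^{-1}\ln(2t/\varepsilon)\rceil,\qquad M=\lceil(2t/\varepsilon)\ln(50t)\rceil,\qquad\tau=\frac1{50Mt(2\alpha)^L},$$

$$m=\lceil\tau^{-1}\ln(50t2^L)\rceil,\qquad L'=\lceil\gamma^{-1}\ln(50tm)\rceil\ge L.$$

**Algorithm.** Draw $m$ examples. For each positive example $y$ with $|\mathrm{Sens}(y)|\le L'$, put all subsets of $\mathrm{Sens}(y)$ of size at most $L$ into a list $\mathcal L$.

Draw $M$ further examples and call the negative ones anchors. For each anchor $z$, use queries to compute

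$$\mathcal L_z=\{B\in\mathcal L:f(z^B)=1\}.$$

Output

$$h(y)=\bigwedge_{\text{anchors }z}\ \bigvee_{B\in\mathcal L_z}\mathbf 1[B\subseteq z\triangle y].$$

**Minimal blocks.** Call a term of $f$ short if its length is at most $L$. Let $\mathcal S$ be the family of subsets of variables of short terms, so that $|\mathcal S|\le t2^L$.

For a negative point $z$ and a short term $T$, fix an inclusion-minimal set $B(z,T)\subseteq V_T(z)$ with $f(z^{B(z,T)})=1$. It exists because flipping all of $V_T(z)$ satisfies $T$. Write

$$E_B=\{y:f(y)=1,\ B\subseteq\mathrm{Sens}(y)\}.$$

If $B=B(z,T)$, minimality gives $z^B\in E_B$. By Prop. E.1(a), for each fixed $B\in\mathcal S$,

$$\Pr_{z\sim D}\big[f(z)=0\text{ and }B=B(z,T)\text{ for some short }T\big]\le\alpha^LD(E_B).\tag{5}$$

**Good events.** Each of the following fails with probability at most $1/50$.

1. For every anchor $z$ and short term $T$, the set $B=B(z,T)$ has $D(E_B)\ge\tau$. By (5), the failure probability is at most $Mt2^L\alpha^L\tau$.
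2. For every $B\in\mathcal S$ with $D(E_B)\ge\tau$, one of the first $m$ examples lies in $E_B$. The failure probability is at most $t2^Le^{-m\tau}$.
3. None of the first $m$ examples satisfies a term of $f$ longer than $L'$. The failure probability is at most $tm(1-\gamma)^{L'}$.
4. Every term of $\neg f$ with probability at least $\varepsilon/(2t)$ contains an anchor. The failure probability is at most $te^{-M\varepsilon/(2t)}$.

Assume that all four hold. If $y$ satisfies a term $T$ of $f$, then $\mathrm{Sens}(y)\subseteq\mathrm{var}(T)$. By event 3, no positive example is therefore discarded. Events 1 and 2 now give $B(z,T)\in\mathcal L_z$ for every anchor $z$ and every short term $T$.

**Positive points.** If $y$ satisfies a short term $T$, then $B(z,T)\subseteq V_T(z)\subseteq z\triangle y$ for every anchor $z$. Hence $h(y)=1$. The remaining positive points have probability at most $t(1-\gamma)^L\le\varepsilon/2$.

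**Negative points.** Suppose that $y$ and an anchor $z$ satisfy the same term of $\neg f$. Then $z^B$ also satisfies it for every $B\subseteq z\triangle y$. No such $B$ lies in $\mathcal L_z$, so $h(y)=0$. By event 4, the remaining negative points have probability at most $\varepsilon/2$.

**Cost.** We have $M,m\le(2\alpha)^{O(L)}$ and $L'/L=O(\alpha\log2\alpha)$. Thus $|\mathcal L|\le m(eL'/L)^L\le(2\alpha)^{O(L)}$, which gives the stated cost for one run. Use accuracy $\varepsilon/4$ and apply Prop. E.2. ∎

## D Analysis without Bounded Smoothness

Both reductions use the same simulation. Let $g$ be an unknown Boolean function on $n$ bits. For $\sigma\in\{0,1\}^n$, let $\mathrm{enc}(\sigma)\in\{0,1\}^N$, with $N=nb$, consist of $n$ blocks. Block $i$ holds $b$ copies of $\sigma_i$.

Given a labelled example $(\sigma,g(\sigma))$, the simulator passes $\mathrm{enc}(\sigma)$, possibly with added noise, to a local learner. It gives this point the label $g(\sigma)$. It answers each query with the label of the first example within the permitted radius. It stops the learner if the learner makes an illegal query or exceeds its time bound.

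For the analysis only, choose a list $J_i$ of $\ell$ independent uniform positions in each block $i$. From $J=(J_1,\dots,J_n)$ we will define a tree $f_J$ on $N$ bits. **The simulated run does not depend on $J$.** If $f_J$ agrees with every label in that run, then, by induction on its steps, the run coincides with a true run on $f_J$ using the same examples and coins.

In both propositions, $\beta\in(0,1)$ is fixed, the assumed learner succeeds with probability $0.9$, and its time bound also covers evaluation of its hypothesis.

**Proposition D.1 (Unbounded Smoothness Constant).** *Let $\alpha(N)\to\infty$. Suppose that an $N^{1-\beta}$-local algorithm learns $N$-leaf trees on $N$ variables under all $\alpha(N)$-smooth distributions in time $(N/\varepsilon)^c$. Then there is $c'=c'(c,\beta)$ such that, for every fixed $k$ and $\varepsilon$, $k$-juntas are learnable to error $\varepsilon$ from uniform random examples in time $O_{k,\varepsilon}(n^{c'})$, with probability at least $3/4$.*

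*Proof.* Let $g$ be a $k$-junta. We may assume that $n$ is sufficiently large in terms of $k$, $\varepsilon$ and the given learner. Put

$$b=\lceil n^{2/\beta}\rceil,\qquad\kappa=2^{-4k(c+1)}/12,\qquad\varepsilon'=\varepsilon/20.$$

Run the learner with accuracy $\varepsilon'$.

**Distribution.** Use examples $\mathrm{enc}(\sigma)\oplus e$, where $\sigma$ is uniform and the bits of $e$ are independent with mean $\kappa$. This is a mixture of $(1/\kappa)$-smooth product distributions. By Prop. E.1(c), it is $\alpha(N)$-smooth for large $n$.

**Target.** Let $\ell$ be the largest odd integer not exceeding $(\log_2N)/k$. For large $n$, $\ell\ge(\log_2N)/(2k)$. Let $f_J$ decode bit $i$ as the majority over the positions in $J_i$, and then apply $g$. It depends on at most $k\ell\le\log_2N$ variables, so it has a tree with at most $N$ leaves.

**Faithfulness.** By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every block of every example contains at most $2\kappa b$ noisy bits. A query changes at most

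$$N^{1-\beta}=\frac{nb}{N^\beta}\le\frac bn\le\kappa b$$

further bits. Every labelled point thus differs from the corresponding $\mathrm{enc}(\sigma)$ in at most a $3\kappa$ fraction of each block.

Fix such a simulated run. Over the choice of $J$, a given majority at a given point is wrong with probability at most

$$2^\ell(3\kappa)^{\ell/2}=(12\kappa)^{\ell/2}\le N^{-c-1}.$$

There are $k$ relevant majorities and at most $(N/\varepsilon')^c$ points. So $f_J$ agrees with all simulated labels with probability $1-o(1)$.

**Output.** With probability $0.9-o(1)$, the simulated learner returns $h$ with error at most $\varepsilon'$ against $f_J$. The estimate above, applied to a fresh example, shows that $f_J(\mathrm{enc}(\sigma)\oplus e)\ne g(\sigma)$ with probability $o(1)$ over $J$, $\sigma$ and $e$. By Markov's inequality, this probability is at most $\varepsilon'$ for a $1-o(1)$ fraction of the lists $J$.

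Hence, with probability $0.9-o(1)$,

$$\Pr_{\sigma,e}\big[h(\mathrm{enc}(\sigma)\oplus e)\ne g(\sigma)\big]\le2\varepsilon'.$$

Draw one $e$ and output $\sigma\mapsto h(\mathrm{enc}(\sigma)\oplus e)$. By Markov's inequality, its error is at most $\varepsilon$ with probability at least $0.9$ over $e$. The overall success probability is at least $0.8-o(1)$. The running time is a polynomial in $N$ whose degree depends only on $c$. ∎

**Proposition D.2 (Arbitrary Distributions).** *If decision trees on $N$ variables are learnable in polynomial time under all distributions with $N^{1-\beta}$-local queries, then they are learnable in polynomial time under all distributions from random examples alone.*

*Proof.* Let the local learner run in time $(Nt'/\varepsilon)^c$ on trees with $t'$ leaves. Let $g$ be a tree with $t$ leaves, with no variable repeated on a path. Set

$$d=\lceil(c+1)/\beta\rceil,\qquad\ell=2d+1.$$

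These are constants. Use the examples $\mathrm{enc}(\sigma)$ without noise.

**Target.** The tree $f_J$ simulates $g$. At a node labelled $i$, it reads the positions in $J_i$ and follows their majority. It records a fault whenever they are not unanimous, and it outputs $0$ on reaching $d+1$ faults.

A leaf of $f_J$ is determined by the node of $g$ where the simulation ends, together with at most $d+1$ pairs consisting of a node and a faulty reading. Thus $f_J$ has at most

$$t'=2t\,(t2^\ell+1)^{d+1}=\mathrm{poly}(t)$$

leaves. Moreover, $f_J(x)=g(\sigma)$ whenever $x$ differs from $\mathrm{enc}(\sigma)$ in at most $d$ of the $n\ell$ chosen positions, counted with multiplicity.

**Faithfulness.** Fix a query in the simulated run. It changes at most a fraction $N^{1-\beta}/b=nN^{-\beta}$ of each block. The chosen positions are independent, so the query changes more than $d$ of them with probability at most $(\ell n^2N^{-\beta})^{d+1}$. Some simulated answer is therefore wrong with probability at most

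$$(Nt'/\varepsilon)^c\,(\ell n^2N^{-\beta})^{d+1}\le\frac{(t'/\varepsilon)^c(\ell n^2)^{d+1}}{N}.$$

Choose $b=\mathrm{poly}(n,t,1/\varepsilon)$ so that this is at most $0.1$.

With probability at least $0.8$, the simulated learner outputs $h$ with error at most $\varepsilon$ against $f_J$ on encoded examples. Since $f_J\circ\mathrm{enc}=g$, the hypothesis $h\circ\mathrm{enc}$ has the same error against $g$. Repetition and validation on fresh examples give any desired confidence. ∎

## E Supporting Mathematical Results

**Proposition E.1 (Properties of Smooth Distributions).** *Let $D$ be $\alpha$-smooth.*

*(a) For every event $E$ and set $S$, $\Pr_{x\sim D}[x^S\in E]\le\alpha^{|S|}D(E)$.*

*(b) For every term $T$ and every $\theta\in[0,1]$,*
$$\mathbb E_{x\sim D}\,(1-\theta)^{|V_T(x)|}\le(1-\gamma\theta)^{|T|}.$$
*Taking $\theta=1$, with $0^0=1$, shows that $D$ is $\gamma$-spread.*

*(c) Every mixture of $\alpha$-smooth distributions is $\alpha$-smooth.*

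*Proof.* For (a), apply the definition once for each flipped bit and sum over $E$.

For (b), smoothness implies that, given all other bits, each value of $x_i$ has probability at least $1/(1+\alpha)=\gamma$. By averaging, the same holds given any subset of the other bits. Reveal the variables of $T$ one at a time. Each literal is violated with conditional probability at least $\gamma$, so it contributes a factor of at most $1-\gamma\theta$ in conditional expectation.

Part (c) holds because the defining inequalities are linear in $D$. ∎

**Proposition E.2 (Confidence Amplification).** *Suppose that each run of a learner is good with probability at least $0.9$, and that a good run has error at most $\varepsilon$ under every distribution in a family $\mathcal D$. Take $\nu=\lceil50\ln(1/\delta)\rceil$ independent runs. With probability at least $1-\delta$, their plurality vote has error at most $4\varepsilon$ under every distribution in $\mathcal D$, whatever the other runs output.*

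*Proof.* By Hoeffding's inequality, at least $3\nu/4$ runs are good with probability at least $1-\delta$. If the plurality is wrong at a point, at least $\nu/2$ runs are wrong there, and at least $\nu/4$ of these are good. Under any distribution in $\mathcal D$, the expected number of wrong good runs is at most $\nu\varepsilon$. Markov's inequality gives the bound $4\varepsilon$. ∎
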